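# VeilShard: Adaptively secure sharding over private channels via permanently hidden committees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharding aims to let $N$ nodes maintain many ledgers while each node executes, stores and downloads only about one. The main obstacle is an adversary that finds the nodes serving a shard and corrupts them at once. We present VeilShard, which runs $\Theta(N/\log N)$ shards, with inverse-polynomial error, against a computationally unbounded adversary that watches the traffic pattern and instantly corrupts nodes of its choice, up to a fixed fraction $\beta<1/2$ in total. The shard programs are arbitrary deterministic black boxes with states of any size. Each node executes and stores one shard. It communicates $O(1)$ blocks per epoch and does $\tilde O(N^\eta)$ coding work per bit, for any fixed $\eta>0$. Alternatively, both overheads can be made polylogarithmic. We assume a fixed set of nodes, a synchronous network with private channels and a broadcast log, and blocks whose size is at least a large polynomial in $N$.

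Nodes never rotate. Each receives one secret shard, and an oblivious switch carries all data so that neither reading nor replying reveals the allocation. We also prove two converses for black-box protocols. With $O(1)$ executions per node and epoch, the order $N/\log N$ is optimal. If the unbounded adversary can read the channels, then any protocol whose numbers of rounds and executions are subexponential in the block size makes the average node communicate a constant fraction of the entire ledger.

## 1 Introduction

State machine replication tolerates Byzantine faults by having every node do all the work. Sharding protocols [2, 3, 4] instead give each part of the ledger to a small committee, so that throughput grows with the network. A small committee is also a cheap target, and these protocols need corruption to be slower than committee rotation.

Rana, Kannan, Tse and Viswanath [1] asked for near-linear scaling in computation, storage and communication together, against an adversary whose corruptions take effect immediately. Their Free2Shard architecture lets nodes choose their shards. Its analysis rests on a game in which the honest nodes choose first and the adversary then places its own nodes. In that game the adversary can outnumber the honest nodes of a shard, but it never corrupts them after they have chosen. For an adversary that does, Avarikioti et al. [5] prove that sharding is impossible in their model: the adversary corrupts the smallest shard.

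That attack requires the adversary to know who is in the shard. The main result of this paper is that this knowledge can be withheld for the whole life of the system, at small cost, while the committees keep receiving blocks, answering requests and writing to one another. Given private channels and large blocks, the resulting VeilShard architecture meets the goal of [1] for a fixed set of nodes and any total corruption budget $\beta<1/2$.

A secret lottery alone does not hide a committee. A member gives itself away when it fetches its block, and again when it reports the result. We therefore send all data through a switching network in which both the data and the switch settings are secret-shared among all $N$ nodes. The programs themselves run natively, on plain data, at the hidden members. We prove that, until an unlikely failure occurs, each newly corrupted node has a uniformly random position among those not yet corrupted. Adaptive corruption is then no better than random corruption.

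The architecture has further useful properties: (a) no shard state is ever transferred; (b) no fraud proofs or validity proofs are needed; (c) every request of an honest node is executed in the epoch in which it is submitted; (d) shards can exchange a constant fraction of a block per epoch.

Section 2 gives the model, earlier work and the main theorem. Section 3 states the limits on black-box protocols and builds the switch. Section 4 assembles the architecture and proves the main theorem. Section 5 discusses system issues and limitations. The longer proofs are in Appendix A.

## 2 Background and Motivation

**Security Model.** There are $N$ nodes, which proceed in synchronous rounds. They have authenticated pairwise channels and a broadcast log, such as the consensus engine assumed in [1].

The adversary is computationally unbounded. It sees the log and the endpoints and length of every message. It sees the messages addressed to corrupt nodes before sending its own. At any moment it may corrupt a node, with immediate effect, and it then learns that node's entire history. It corrupts at most $t=\lfloor\beta N\rfloor$ nodes in total. A node is *honest* until it is corrupted.

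The channels are *private* if the adversary sees nothing more. They are *readable* if it also sees the contents of all messages between nodes. In both cases the coins and local computations of honest nodes are hidden.

**The ledger.** There are $K$ shards. Shard $i$ has a deterministic program $F_i$ and a state, initially empty. A *packet* is a string of $B/N$ bits. In each epoch, every node submits one packet to every shard as a *request*. The $N$ requests to a shard form its *block*, which has $B$ bits.

The program takes the state, the block and the transfers sent to the shard in the previous epoch. It returns a new state, a *reply* of one packet for each node, and a *transfer* of $k$ packets for each shard. Programs are black boxes: a node can only run $F_i$ on arguments that it holds. One such run is an *execution*.

The adversary chooses the honest nodes' requests at the start of each epoch. A protocol *realizes the ledger for $T$ epochs with error $\delta$* if, for all programs and adversaries, with probability at least $1-\delta$ there are *effective requests* such that:

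1. The effective requests of a node in an epoch are those it submitted, provided it is honest at the end of that epoch.
2. For every $e<T$, each node that is honest at the end of epoch $e+1$ has by then output exactly the replies that the programs, run on the effective requests, produce for it in epoch $e$.

This definition includes both safety and liveness.

### 2.1 Visible committees

Elastico [2], OmniLedger [3] and RapidChain [4] draw public random committees. Manifoldchain [6] and OptChain [7] need only one honest node per shard. All five restrict how quickly the adversary corrupts. Supervised distributed computing [8] uses a light trusted scheduler, as we do, but assumes that an honest worker stays honest once chosen.

Free2Shard [1] orders all blocks on one log and checks execution by challenges. This needs an honest node in every challenge committee.

*Vulnerability.* If the adversary can see who fetches a shard's data, it can corrupt those nodes before they vote or challenge. When each node follows one shard, some shard has at most $N/K$ followers.

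### 2.2 Partial scaling and cryptographic approaches

Secret sortition [9] hides a node until it speaks. Fidelman [10] uses it to shard execution against a fast adversary, with every node storing the whole state. PolyShard [11] codes across shards, but needs low-degree polynomial programs and does not scale in communication. Succinct proofs [12] rely on computational assumptions and on a description of the program.

The closest idea is the anonymous committee of Benhamouda et al. [13] and of the YOSO model [14]. Random-index private information retrieval [15] was proposed for selecting such committees. Their members speak once and pass their state to successors. For sharding, this would mean moving a shard's whole state each time it replies. Our members remain hidden after they speak.

General secure computation can also run a ledger. Damgård, Ishai and Krøigaard [16] evaluate wide circuits with polylogarithmic overhead against adaptive corruption of any fixed fraction below $1/3$. Applied to the ledger itself, this needs circuits for the programs, and each epoch's circuit takes the whole state as input. We use secure computation only to move data.

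### 2.3 Overview of VeilShard

A *coordinator* draws a secret allocation once. In each epoch a *switch* delivers blocks to the hidden members and carries their replies and transfers away. The coordinator audits the switch using short fingerprints, so its work is negligible for large blocks. The nodes emulate the coordinator themselves.

### 2.4 Key Primitives

We use the following published results.

**Coordinator** [17, 18, 19]. Assume private channels, broadcast and $t<N/2$. The nodes can emulate any trusted party that keeps a secret state and, at each call, maps private inputs to private and public outputs. The emulation guarantees output and has statistical error $2^{-\lambda}$ per call against an adaptive adversary. A call costs a polynomial in $N$, $\lambda$ and its circuit size. We analyze VeilShard with an ideal coordinator and apply this result at the end.

**Switching networks** (Slepian–Duguid; see [20]). Every permutation of a grid $[r_1]\times\dots\times[r_d]$ is a product of $2d-1$ permutations, the $j$-th of which changes only coordinate $\min(j,2d-j)$. The factors can be found in polynomial time.

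**Sampling** [21]. A uniformly random $t$-subset of an $N$-set meets a fixed $R$-subset in at least $(t/N+x)R$ elements with probability at most $e^{-2x^2R}$, for $x\ge0$.

**Fast arithmetic** [22, 23]. Interpolation, multipoint evaluation and Reed–Solomon decoding on $n$ points take $n\,\mathrm{polylog}\,n$ field operations. An operation in $GF(2^\kappa)$ takes $\kappa\,\mathrm{polylog}\,\kappa$ bit operations.

The switch also borrows established techniques: packed secret sharing [24], multiplication by resharing [25], dispute control with random linear checks [26], and switching networks inside secure computation [16]. We prove the properties that we need. The general protocol of [16] offers another way to build a switch, with $\beta<1/3$ and polylogarithmic overhead. Ours reaches $\beta<1/2$ and constant communication overhead.

### 2.5 Our Contribution

Below, constants may depend on $\varepsilon$, and $\tilde O$ hides factors polylogarithmic in $N$ and in $\log(BT/\delta)$.

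**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$, let $\beta=1/2-\varepsilon$, and let the channels be private. Let $T\ge2$ and $0<\delta<1/2$, let $d$ be an integer with $1\le d\le\log_2N$, and put $R=\lfloor N/K\rfloor$. Suppose that*

$$R\ge\frac{2}{\varepsilon^2}\ln\frac{2K}{\delta},\qquad B\ge\big(N\log_2(T/\delta)\big)^{c_0},$$

*where $c_0$ is a sufficiently large absolute constant. Then VeilShard realizes the ledger, with $k=\lceil\varepsilon R\rceil$, for $T$ epochs with error $\delta$. In every epoch, each honest node*

- *makes at most one execution;*
- *stores the state of one shard and $O(B)$ further bits;*
- *sends and receives $O(dB)$ bits;*
- *performs $\tilde O(dN^{1/d}B)$ further bit operations.*

For inverse-polynomial $\delta$, the theorem allows $K=\Theta(N/\log N)$. With $d=\lfloor\log_2N\rfloor$, all three resources are within a polylogarithmic factor of those needed for one shard. With constant $d$, communication is within a constant factor.

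The converses of Section 3 complete the picture. Fix $0<\beta<1/2$ and $\delta=N^{-\Theta(1)}$, and take large blocks. Allow each node $O(1)$ executions and $O(B)$ bits of communication per epoch. The largest possible number of shards is then as follows.

| Channels | Number of shards | Source |
|---|---|---|
| Private | $\Theta(N/\log N)$ | Theorem 1, Proposition 3 |
| Readable, subexponentially many rounds | $O(1)$ | Theorem 2 |

To our knowledge, no earlier protocol scales all three resources for black-box programs against this adversary.

## 3 Hidden Allocation Engine

**Problem Statement.** There are $N$ *slots*. Of these, $KR$ are labelled $(i,r)\in[K]\times[R]$, and the rest are idle. The allocation $\pi$ is a uniformly random bijection from nodes to slots. The holders of the slots $(i,\cdot)$ are the members of shard $i$.

The switch takes from each node $a$ the packets $x_{a,i}$ and $z_{a,i}$ for $i\in[K]$, and $y_{a,b}$ for $b\in[N]$. To a node $b$ with $\pi(b)=(i,r)$ it delivers

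$$\big(x_{a,i}\big)_{a\in[N]},\qquad \big(z_{\pi^{-1}(s),\,i}\big)_{s},\qquad \big(y_{\pi^{-1}(s),\,b}\big)_{s},\tag{1}$$

where $s$ ranges over the slots. An idle node receives zeros in place of the first two lists. The packets $x$ will carry requests, $z$ transfers and $y$ replies. The last two kinds are labelled only by the sender's slot. The task is to compute (1) despite Byzantine nodes and without revealing $\pi$.

**Information Theoretic Limits.** The first limit shows that privacy is needed for the bulk of the traffic. It applies to coded protocols and to protocols that have no committees at all. It also allows secret coins and a coordinator with a large secret bandwidth.

**Theorem 2.** *Let the channels be readable, let $B\ge16N$, and put $f=\min(t,\lfloor N/8\rfloor)$. Consider a protocol that realizes the ledger for two epochs with error $1/3$. Suppose that it takes at most $2^{B/16}$ rounds, that each node makes at most $2^{B/16}$ executions, and that each node exchanges at most $B/16$ bits in secret with a coordinator. Then there are programs for which, on uniformly random first blocks and with no corruption, the expected communication of the average node is at least*

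$$\frac{f-40}{32N}\,KB\quad\text{bits}.$$

Communication includes the log and is counted in a self-delimiting encoding that records rounds and endpoints. The idea of the proof is that a node can execute a block only after learning most of it, and an adversary that reads the channels can tell when this has happened. The proof is in Appendix A.1.

The second limit holds for private channels too. Its argument is the familiar one behind the replication bounds of [5, 7]. Appendix A.2 proves it in our model.

**Proposition 3.** *Let $t\ge1$. If a protocol realizes the ledger for two epochs with error $0<\delta\le1/4$, then for some programs and requests its expected total number of executions is at least*

$$K\cdot\min\left\{\frac t4,\ \frac{\log(1/(4\delta))}{2\log(2N/t)}\right\}.$$

### 3.1 Approach

The map (1) is linear in the packets. We write it as a circuit with public wiring and secret coefficients. Each gate outputs a linear combination of wires from the previous layer.

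**Lemma 4.** *The map (1) is computed by a circuit with $4d-2$ layers, $O(N^2)$ gates per layer and fan-in at most $N^{1/d}+1$. Each output has its own gate in the last layer. The wiring does not depend on $\pi$, and the coefficients can be computed from $\pi$ in polynomial time.*

*Proof.* Let $q=\lfloor N^{1/d}\rfloor\ge2$. Starting from $q^d$, replace factors $q$ by $q+1$ one at a time until the product is at least $N$. This gives a grid with between $N$ and $3N/2$ points. After padding with zeros, any permutation of $N$ wires takes $2d-1$ layers, in which each gate reads one line of the grid.

In the first $2d-1$ layers, use $N+K$ copies of the network for $\pi$ to index the packets $y$ and $z$ by the sender's slot. Carry the packets $x$ along unchanged.

Next form $2N$ lists, each indexed by the receiver's slot. For each node $a$, one list has $x_{a,i}$ at every slot $(i,r)$. For each slot $s$, one list has $z_{\pi^{-1}(s),i}$ at every slot $(i,r)$. Idle slots get zero. This step is only wiring.

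In the last $2d-1$ layers, apply the network for $\pi^{-1}$ to each list and carry the packets $y$ along. ∎

### 3.2 The switch

Put $h=\lceil N/2\rceil$ and $\ell=h-t$. Then

$$\ell\ge\varepsilon N,\qquad 2h-2<N,\qquad N-t\ge h.\tag{2}$$

Let $\mathbb F=GF(2^\kappa)$, where $\kappa=N+\lceil\log_2(16TN^2B/\delta)\rceil$. Fix distinct points $\alpha_1,\dots,\alpha_N,\omega_1,\dots,\omega_\ell$ of $\mathbb F$.

A *tile* is an $\ell\times\ell$ matrix over $\mathbb F$. Polynomials $P_1,\dots,P_\ell$ of degree less than $h$ *encode* the tile $W$ if $P_v(\omega_u)=W_{uv}$ for all $u,v$. Node $j$ holds the shares $P_v(\alpha_j)$.

We pad each packet and cut it into $N^2$ *segments* of $M=\lceil B/(N^3\ell^2\kappa)\rceil$ tiles each. Padding is removed before a packet is given to a program or output as a reply.

**Disputes.** The nodes keep a public graph of disputes, initially empty. Write $D(a)$ for the neighbours of $a$. Nodes in dispute exchange no switch messages. To *expel* a node is to put it in dispute with all others. Whenever a node has more than $t$ disputes, it is expelled.

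**Dealing.** To deal $p\in\mathbb F^\ell$, node $a$ picks a uniformly random polynomial $Q$ of degree less than $h$ subject to

$$Q(\omega_v)=p_v\quad(v\in[\ell]),\qquad Q(\alpha_j)=0\quad(j\in D(a)).$$

It sends $Q(\alpha_j)$ to each $j\notin D(a)$. The nodes in $D(a)$ use the share zero. The dealer's coins are the values of $Q$ at $t-|D(a)|$ further points $\alpha_j$, selected by a public rule. Thus $Q$ is linear in $p$ and the coins. An expelled node does nothing and is regarded as dealing the zero polynomial.

**Setup.** The coordinator draws $\pi$ and tells each node its own slot. For each coefficient $\mu$ of the circuit, it independently draws a uniform polynomial $g$ of degree less than $h$ with $g(\omega_u)=\mu$ for all $u$. It gives $g(\alpha_j)$ to node $j$. These *coefficient shares* are reused throughout.

**Lanes.** A *lane* evaluates the circuit with one tile on each wire. Constant zero wires use zero polynomials.

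1. *Input.* The owner of each input tile deals its $\ell$ columns.
2. *Gates.* Consider a gate with coefficient polynomials $g_n$, whose $n$-th input is encoded by $(P_{n,v})_v$. Node $j$ computes
$$p_{j,v}=\sum_n g_n(\alpha_j)P_{n,v}(\alpha_j),\qquad v\in[\ell],$$
and deals the vector $p_j$ by a polynomial $Q_j$. Every node then computes its shares of
$$P'_u=\sum_{j=1}^N\lambda_{uj}Q_j,\qquad u\in[\ell].\tag{3}$$
Here the $\lambda_{uj}$ are the Lagrange coefficients for which $G(\omega_u)=\sum_j\lambda_{uj}G(\alpha_j)$ whenever $\deg G<N$.
3. *Opening.* For each output owned by a non-expelled node $b$, every $j\notin D(b)$ sends its shares to $b$. Node $b$ interpolates from $h$ of these nodes, which is possible by (2).

A lane, or an initial part of one, is *legal* if all non-expelled nodes follow these rules for some inputs and coins.

**Lemma 5.** *In a legal lane, the last layer encodes the outputs (1), where the inputs of expelled nodes are zero. Each input tile is determined by the shares of any $h$ nodes.*

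*Proof.* Suppose that the inputs of a gate encode tiles $W_n$, and let $W=\sum_n\mu_nW_n$. The polynomial $G_v=\sum_ng_nP_{n,v}$ has degree at most $2h-2<N$, and $G_v(\omega_u)=W_{uv}$.

We also have $G_v(\alpha_j)=Q_j(\omega_v)$ for every $j$. For an expelled $j$ both sides are zero, because every dealt polynomial vanishes at $\alpha_j$. Hence

$$P'_u(\omega_v)=\sum_j\lambda_{uj}G_v(\alpha_j)=W_{uv}.$$

So the gate's output encodes the transpose of $W$. Transposition commutes with linear combinations, and the number of layers is even. This proves the first claim. The second holds because the polynomials have degree less than $h$. ∎

### 3.3 Auditing the switch

An *attempt* at a segment runs $M$ lanes in parallel with independent coins. It consists of steps 1 and 2, an audit, step 3, and a second audit. If an audit fails, the attempt stops and is restarted with fresh coins and the new dispute graph. Outputs are accepted only when both audits pass.

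In an *audit*, the coordinator publishes a fresh uniform challenge $\xi\in\mathbb F$. Let $\tau_a^{(m)}$ be the vector of node $a$'s inputs, coins, sent messages and received messages so far in lane $m$. Missing or malformed messages count as zero. Each non-expelled node privately reports

$$\sum_{m=1}^M\xi^m\,\tau_a^{(m)}.$$

The coordinator treats the reports as a single lane and makes two kinds of check.

- If a node's reported messages do not follow the rules, given its coefficient shares and the rest of its report, the node is expelled.
- If two nodes disagree about a message between them, they are put in dispute.

It publishes the list of failures, called the *verdict*. The audit passes if this list is empty.

Let $S$ be the set of nodes that are honest when the verdict is computed. A passed audit is *sound* if, for every $m$, the vectors $(\tau_a^{(m)})_{a\in S}$ extend to a legal lane.

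**Lemma 6.** *Every dispute has a corrupt endpoint, and no honest node is expelled. At most $N^2/2$ attempts fail in the whole run. Each audit passes without being sound with probability at most $2^NM/|\mathbb F|$.*

*Proof.* The rules are linear and are the same in every lane of an attempt. So an honest report passes the first check, and two honest reports pass the second. By induction, every dispute has a corrupt endpoint. An honest node therefore has at most $t$ disputes and is never expelled. Each failed audit adds a new edge to the graph, which bounds the number of failures.

For the last claim, condition on everything before $\xi$ is drawn. Fix a set $S$ of nodes that are honest at that time. The restrictions of legal lanes to $S$ form a linear space $V_S$. Suppose that $\tau_S^{(m)}\notin V_S$ for some $m$. Choose a linear functional $L$ that vanishes on $V_S$ but not on this vector. Then $\sum_m\xi^mL(\tau_S^{(m)})$ is a nonzero polynomial in $\xi$ of degree at most $M$.

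If the audit passes, the reports form a legal lane. If the nodes of $S$ are still honest, their reports are truthful, so $\xi$ is a root of this polynomial. That has probability at most $M/|\mathbb F|$. The adversary may choose $S$ after seeing $\xi$, so we take a union bound over the at most $2^N$ sets. ∎

## 4 VeilShard Architecture Design

### 4.1 VeilShard components and design

Setup runs once. Each epoch then has three steps.

**Submit.** Every node $a$ supplies its requests as the packets $x_{a,i}$. A member in slot $(i,r)$ also supplies the results of its execution in the previous epoch:

- The packet $y_{a,b}$ is the reply of shard $i$ to node $b$.
- The packet $z_{a,i'}$ is the $r$-th piece of the transfer from shard $i$ to shard $i'$. The $k$ packets of a transfer are encoded, symbol by symbol, into $R$ pieces by a Reed–Solomon code.

The packets $y$ and $z$ are zero in the first epoch and for idle nodes.

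**Switch.** The nodes process the $N^2$ segments in turn, repeating each until an attempt is accepted.

**Execute.** For each shard, every node outputs the majority of the $R$ replies from that shard's slots. A member of shard $i$ decodes its $K$ incoming transfers and executes $F_i$ on its stored state, its block and these transfers.

### 4.2 Security

There are two *bad events*:

- **(B1)** An audit passes without being sound.
- **(B2)** At least $(1-\varepsilon)R/2$ members of one shard are corrupt.

**Lemma 7.** *Until a bad event occurs, all honest nodes hold the states and output the replies prescribed by the ledger. The effective requests are the inputs $x$ of the accepted attempts.*

*Proof.* In an accepted attempt, the honest nodes' part of each lane extends to a legal lane. At least $h$ nodes are honest. By Lemma 5, every node's inputs are therefore well defined, honest inputs are unchanged, and every honest node receives (1). In particular, all honest members of a shard receive the same block.

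Now use induction on the epoch. Honest members supply correct replies and pieces. Each shard has $n<(1-\varepsilon)R/2$ corrupt members, so the majority reply is correct. The integer $R-2n$ exceeds $\varepsilon R$, so $2n\le R-k$, and the code corrects the $n$ wrong pieces. Every honest member thus executes its program on the correct arguments. ∎

It remains to show that the adversary cannot aim its corruptions. We may assume that it is deterministic.

**Theorem 8.** *In the protocol with an ideal coordinator, consider a moment at which the adversary is about to corrupt a node. Its view determines whether a bad event has occurred. Given any view in which none has, $\pi$ is uniform among the bijections that agree with the view on the nodes already corrupted.*

**Outline of Proof.** Before an opening, the adversary sees at most $t$ shares of each honest dealing, and these reveal nothing. The verdict depends only on data that it already has. The first audit ensures that an opening reveals only correct outputs. Those outputs do not depend on which honest node holds which slot, since any honest holder of a slot would have supplied the same packets. Appendix A.3 gives the full proof, including the treatment of adaptivity.

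### 4.3 Resource Consumption

**Switch.** A lane has $O(dN^2)$ gates, and each costs a node $O(N)$ field elements of communication. There are $O(N^2)$ inputs and outputs. Each costs its owner $O(N\ell)$ elements and every other node $O(\ell)$, and a node owns $O(N)$ of them. So a lane costs each node $O(dN^3)$ elements.

By Lemma 6, an epoch needs at most $2N^2$ attempts, and nodes never make more. The assumption on $B$ gives $M=O(B/(N^3\ell^2\kappa))$. The communication per node and epoch is therefore

$$O(dN^3)\cdot2N^2M\cdot\kappa=O(dBN^2/\ell^2)=O(dB/\varepsilon^2)\quad\text{bits}.$$

At a gate, computing $p_j$ takes $O(N^{1/d}\ell)$ field operations. Dealing and applying (3) each take one interpolation and one multipoint evaluation. Reports take time linear in the data handled, and decoding takes $\tilde O(B)$ bit operations. The total is $\tilde O(dN^{1/d}B)$.

**Coordinator.** Each call handles the setup, a challenge or one lane, so its circuit has size polynomial in $N$ and $\kappa$. There are $O(N^2)$ calls per epoch. Emulating them with total error $\delta/4$, including the error in sampling $\pi$, costs a fixed polynomial in $N$ and $\kappa$ per epoch. Since $\kappa=O(N+\log(BT/\delta))$, this is $O(B)$ when $c_0$ is large enough. Only the coordinator uses the log.

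**Storage.** A node keeps its shard's state, its $O(N)$ packets, its coefficient shares and coordinator data, and the current attempt. Everything except the state fits in $O(B)$ bits.

### 4.4 Summary

*Proof of Theorem 1.* Section 4.3 gives the resource bounds. By Lemma 7, it remains to bound the probability of a bad event.

There are at most $4TN^2$ audits, and $M\le B$. By Lemma 6 and the choice of $\kappa$, the event (B1) has probability at most $\delta/4$.

For (B2), list the slots of the corrupted nodes in order of corruption. Stop the list once a bad event has occurred or the run has ended. Complete it to length $t$ with uniformly random unused slots. By Theorem 8, each entry is uniform among the unused slots, given the earlier entries. So the list is a uniform sample without replacement.

If (B2) is the first bad event, the list contains at least $(1-\varepsilon)R/2=(\beta+\varepsilon/2)R$ slots of some shard. By the sampling bound, this has probability at most

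$$Ke^{-\varepsilon^2R/2}\le\delta/2.$$

Emulating the coordinator adds at most $\delta/4$. ∎

## 5 VeilShard system view

**Block size and latency.** Like the overhead analysis of [1], Theorem 1 concerns large blocks. Our polynomial requirement on $B$ is much larger than theirs, and an epoch takes polynomially many rounds. We have not optimized either quantity or implemented the protocol. The theorem determines the achievable scaling, and practical parameters remain open.

**Inter-shard transactions.** Every transfer is delivered exactly once, in the next epoch. A shard can send $Kk\ge\varepsilon N/2$ packets per epoch, split equally among destinations. Cross-shard logic can thus be written as if the shards were reliable servers.

**Clients.** A request is guaranteed to be executed if the node submitting it stays honest through that epoch. How an outside client reaches such a node is not part of the model.

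**Secrecy in deployment.** A node's slot must be protected like a secret key. The model excludes side channels, such as execution time, and honest nodes that advertise their slots in order to be bribed.

**Open questions.** We have not treated changing membership, or a mobile adversary whose total number of corruptions exceeds $\beta N$. We also do not know whether constant communication overhead and polylogarithmic coding overhead can be achieved together.

## A Proofs

In A.1 and A.2, the *null program* keeps the empty state and returns zero for all replies and transfers.

### A.1 Proof of Theorem 2

We may assume that $f>40$. Put $q=2^{B/16}$ and $\theta=2^{-B/4}$. The *distance* between two blocks is the number of packets in which they differ. Since $f\le N/8$ and $N\le B/16$, a ball of radius $2f$ has size

$$A\le2^N\,2^{2fB/N}\le2^{5B/16}.$$

The *reference run* has null programs and no corruption. Its blocks $X_1,\dots,X_K$ in the first epoch are independent and uniform, and its blocks in the second epoch are zero. Write $X=(X_1,\dots,X_K)$. Until the last step, all probabilities refer to this run.

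**Exposure.** The view $V$ of node $a$ after a round consists of its requests, the log, and all messages it has sent and received, including those exchanged with the coordinator. We also count its initial view. The *readable part* of a view omits the secret coordinator messages.

Given $V$, the coins of $a$ are independent of $X$. Indeed, executions return constants, so the event that the view equals $V$ is the intersection of a condition on $a$'s coins and a condition on $X$ and the other parties' coins.

For a shard $j$ and a block $x$, put

$$\phi_V(x)=\Pr[\operatorname{dist}(X_j,x)\le2f\mid V].$$

Since $\sum_x\phi_V(x)=A$, at most $A/\theta$ blocks have $\phi_V(x)\ge\theta$.

After each round, mark every block $x$ that has $\phi_V(x)\ge\theta$ for some possible view $V$ whose readable part is the actual one. Do the same initially. Say that $a$ is *exposed for $j$* once $X_j$ has been marked. The adversary knows $X$ and reads the channels, so it can tell when this happens.

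The final set $U_{a,j}$ of marked blocks is a function of the readable part $Y_a$ of $a$'s final view. There are at most $2q$ marking times, and at most $2q$ possible secret parts at each. Hence

$$|U_{a,j}|\le4q^2A/\theta\le2^{11B/16+2}\le2^{3B/4}.$$

**Some shard has few exposed nodes.** Let $p_{a,j}=\Pr[X_j\in U_{a,j}]$. Conditioning on whether this event holds gives

$$\mathrm H(X_j\mid Y_a)\le1+B-p_{a,j}B/4.$$

Let $c_a$ be the expected communication of $a$. The $X_j$ are independent, and $a$'s own random requests have $KB/N$ bits. Therefore

$$\sum_j\Big(\frac{p_{a,j}B}{4}-1\Big)\le\sum_jI(X_j;Y_a)\le\mathrm H(Y_a)\le\frac{KB}{N}+c_a.$$

Sum over $a$, and let $\bar c$ be the average of the $c_a$. Since $B\ge16N$, some shard $j$ satisfies

$$\sum_ap_{a,j}\le5+\frac{4N\bar c}{KB}.$$

Suppose that the theorem's bound fails. Then the right side is less than $f/8$. By Markov's inequality, with probability at least $7/8$ at most $f$ nodes are ever exposed for this $j$.

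**Unexposed nodes miss the block.** An execution of $F_j$ on a block $x$ is a *hit* if $\operatorname{dist}(x,X_j)\le f$. Suppose that an unexposed node with view $V$ makes a hit. The ball of radius $f$ about $x$ lies inside the ball of radius $2f$ about the actual $X_j$. So the ball about $x$ has conditional probability less than $\theta$ given $V$.

The executions that a node makes after a round are determined by $V$ and its coins, and these coins are independent of $X_j$ given $V$. An execution whose ball has conditional probability below $\theta$ therefore hits with probability below $\theta$. There are at most $Nq$ executions. The probability that any unexposed node makes a hit is at most

$$Nq\theta\le N2^{-3N}\le1/32.$$

**The attack.** Replace $F_j$ by the program that replies 1 to every node when its block is within distance $f$ of $X_j$, and is null in all other respects. The adversary corrupts each node as soon as it is exposed for $j$, up to $f$ nodes. A corrupted node continues to follow the protocol, but treats $F_j$ as null.

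With probability at least $7/8-1/32$, this run is identical to the reference run. The reference run is correct with probability at least $2/3$. So with probability at least

$$7/8-1/32-1/3>1/2,$$

the honest nodes output the reply 0 from shard $j$ for the first epoch.

Every admissible effective block differs from $X_j$ only in the requests of the at most $f$ corrupt nodes. The correct reply is therefore 1. Fixing the best value of $X$ gives fixed programs and an adversary for which the error exceeds $1/3$, a contradiction. ∎

### A.2 Proof of Proposition 3

Run the protocol with null programs, zero requests and no corruption. Let $\rho K$ be the expected number of executions, and suppose that $\rho<t/4$. Some program $F_j$ is executed at most $\rho$ times in expectation. Let $E$ be the set of nodes that execute it. With probability at least $1/2-\delta\ge1/4$, we have $|E|\le2\rho$ and all nodes output zero replies.

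Now let $F_j$ always reply 1. At the start, corrupt a uniformly random set of $t$ nodes, and let them follow the protocol as if $F_j$ were null. This set contains any given set of size at most $2\rho$ with probability at least

$$\Big(\frac{t-2\rho}{N}\Big)^{2\rho}\ge\Big(\frac{t}{2N}\Big)^{2\rho}.$$

When it contains $E$, the two runs coincide. Hence $\delta\ge\frac14\big(t/(2N)\big)^{2\rho}$, which rearranges to the claim. ∎

### A.3 Proof of Theorem 8

Let $C$ be the set of nodes corrupted so far, and let $H$ be its complement. The *record* consists of $C$ and the following items, in chronological order from the start of the run:

- (a) the slots of the nodes in $C$;
- (b) their coefficient shares;
- (c) the coins they tossed while honest;
- (d) the shares dealt to them by nodes in $H$;
- (e) the challenges;
- (f) the verdicts;
- (g) the opening messages sent to them by nodes in $H$.

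The adversary's view contains the record. Conversely, by induction on time, the record determines the view, all requests, and every message and report sent by a node of $C$, before or after its corruption. The traffic pattern adds nothing, since between honest nodes it is fixed by the public dispute graph. We may therefore work with records.

#### A.3.1 The record determines the bad events

This is clear for (B2). For (B1), consider a passed audit with honest set $S$. Its complement $C_0$ is contained in $C$. The nodes of $S$ follow the rules. So the audit is sound exactly when, in every lane, the following holds: for some inputs and coins, the nodes of $C_0$, following the rules and receiving what $S$ actually sent them, would send to $S$ what they actually sent.

This condition involves only the dispute graph, the coefficient shares of $C_0$, and the messages between $C_0$ and $S$. The record determines all of these.

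#### A.3.2 Freezing the adversary

Fix a record $\sigma$ that can occur and has no bad event. Since $\pi$ is uniform, it suffices to show that $\Pr[\sigma\mid\pi]$ is the same for every $\pi$ that agrees with item (a).

Consider the *frozen run*. In it, the requests and all messages and reports of $C$ are the fixed strings determined by $\sigma$. The nodes of $H$ and the coordinator follow the protocol. Use the same randomness in the frozen and real runs. By induction on time, the two runs coincide for as long as their items agree with $\sigma$. So one produces $\sigma$ exactly when the other does.

We write the probability of $\sigma$ in the frozen run as a product, conditioning each item on all earlier items agreeing with $\sigma$. We show that no factor depends on $\pi$.

**Items (b), (c) and (e).** Coins and challenges are fresh and uniform. A coefficient polynomial is uniform subject to $\ell$ prescribed values. Since $|C|\le t=h-\ell$, its values on $C$ are uniform, whatever the coefficient is.

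**Items (d).** For a dealer $j\in H$, Lemma 6 gives $D(j)\subseteq C$. Its polynomial is uniform subject to $\ell$ prescribed values and to vanishing on $D(j)$. Again $|C|\le h-\ell$. So its values on $C\setminus D(j)$ are uniform, whatever vector is dealt and whatever happened earlier.

**Items (f).** Checks that involve only nodes of $H$ pass. Every other check uses only reports of $C$, coefficient shares of $C$, and fingerprints of messages between $C$ and $H$. The verdict is therefore determined by the earlier items and the frozen messages.

#### A.3.3 The openings

It remains to treat items (g). An opening follows a passed audit, which is sound because $\sigma$ has no bad event. So the part of each lane seen by $H$ extends to a legal lane. Fix an output owned by some $b\in C$. Let $Q_1,\dots,Q_N$ be the polynomials dealt at its last gate in this legal lane, and let $P'_1,\dots,P'_\ell$ be given by (3). The opening messages are values of the $P'_u$. We show that the conditional distribution of $(P'_u)_u$ is determined by $\sigma$.

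*The output tile is determined by $\sigma$.* Since $|H|\ge h$, every polynomial dealt by a node of $C$ in a legal lane is determined by its values on $H$. These values are frozen messages or zeros. So $\sigma$ determines the inputs of $C$ in this attempt and in all accepted attempts. It also determines the requests of $H$. It therefore determines the effective requests of all earlier epochs, and with them the ledger's replies and transfers.

The slot of $b$ is in $\sigma$, so $\sigma$ determines which entry of (1) this output is. If it is a request, we are done. Otherwise it is a reply or a transfer piece from some slot $s$.

- If $s\in\pi(C)$, then $\sigma$ names the holder of $s$ and determines its input.
- If $s\notin\pi(C)$, the holder is honest. By Lemma 7, it supplied the packet that the ledger prescribes for slot $s$, or zero if $s$ is idle. This packet is the same whichever node of $H$ holds $s$.

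By Lemma 5, the values $P'_u(\omega_v)$ are thus determined by $\sigma$.

*The values on $C$ are determined by $\sigma$.* Let $c\in C$. For $j\in H$, the value $Q_j(\alpha_c)$ is recorded or is zero. For $j\in C$, the whole polynomial $Q_j$ is determined, as above. By (3), so is $P'_u(\alpha_c)$.

*The polynomials are otherwise uniform.* Let $Z$ be the space of polynomials of degree less than $h$ that vanish at every $\omega_v$ and at every $\alpha_c$ with $c\in C$. Condition further on all randomness used so far, except the coins that $H$ used in the last layer of this attempt. This fixes the vectors dealt in that layer. The earlier items constrain the remaining coins only through the shares given to $C$, because the verdict is a function of the other items.

The polynomials $Q_j$ with $j\in H$ are therefore independent and uniform on cosets of $Z$. They are also independent across outputs and lanes.

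Put $\Pi(x)=\prod_j(x-\alpha_j)$, and let $\Pi'$ be its derivative. Then

$$\lambda_{uj}=\frac{\Pi(\omega_u)}{\Pi'(\alpha_j)}\cdot\frac1{\omega_u-\alpha_j}.$$

This is a Cauchy matrix with its rows and columns scaled by nonzero constants, so every square submatrix is invertible. Since $|H|\ge\ell$, the columns indexed by $H$ have rank $\ell$. By (3), the tuple $(P'_1,\dots,P'_\ell)$ is uniform on a coset of $Z^\ell$.

That coset is specified by the values at the points $\omega_v$ and at the $\alpha_c$ with $c\in C$. These are determined by $\sigma$. The joint distribution of the opening messages therefore depends neither on the extra conditioning nor on $\pi$. The same holds for any subset of them, which covers a record that ends during an opening.

Every factor of $\Pr[\sigma\mid\pi]$ is thus the same for all $\pi$ that agree with $\sigma$ on $C$. ∎
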